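# Exact Balanced Allocation with a Constant Number of Words per Node

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alaei, Kumar, Malekian, and Vee showed that a balanced allocation under the $L_1$ penalty can be recovered approximately from a linear amount of stored information, provided that there is spare supply. We remove both the approximation and the assumption.

For a feasible input with $n$ nodes, $m$ edges, and integer data (including the target amounts) bounded by $U$, we give each node a label of $O(\log(nU))$ bits. An optimal integral allocation is then recovered *exactly*, in constant time per edge, from the data of the edge and the labels of its endpoints. The labels of the contracts alone suffice to allocate an impression in time linear in its degree. The preprocessing is deterministic and takes $m^{1+o(1)}$ time for polynomially bounded $U$.

For arbitrary real data, a second, strongly polynomial construction stores one number and $O(\log n)$ bits per node. We prove matching worst-case space lower bounds for deterministic queries. We also extend exact reconstruction on edges to convex penalties and to min-cost flows in directed graphs.

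## 1. INTRODUCTION

In guaranteed delivery advertising, a publisher promises each contract a number of user visits, or impressions, from a specified bucket. Buckets overlap, so contracts compete for supply. A *balanced* allocation keeps every promise and gives each contract a mix of impressions as close as possible to that of its whole bucket.

**Motivation.** An allocation has one entry for each eligible contract–impression pair, which is too much for an ad server to hold. Alaei, Kumar, Malekian, and Vee [3] proposed to keep a few numbers per node and to recompute entries on request. For the $L_1$ penalty, the duals of a min-cost flow settle some edges. A capacitated flow problem remains on the other, *slack*, edges, and they encode an approximate solution to it by node heights.

Their reconstruction theorem [3, Theorem 8] assumes that the input stays feasible when all demands grow by a factor $(1+\epsilon)^2$. It yields a fractional allocation that may exceed demands by a factor $1+\epsilon$. The heights take $O((|C|+|I|)|I||C|/\epsilon)$ iterations to compute, where $C$ is the set of contracts and $I$ the set of impressions. One cannot simply set $\epsilon=0$: exact heights for this decoding rule can have exponentially large denominators, even with unit capacities [21]. We therefore change the rule.

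**Our contributions.** Our main result (Theorem 7) applies to every feasible input whose supplies, demands, weights, and targets are integers at most $U$. It represents an exactly optimal, integral allocation by $O(\log(nU))$ bits per node, with constant reconstruction time per edge. If all edges of an impression are reconstructed together, only the labels of the contracts are needed. The labels are computed deterministically by $O(\log^4 n\log(nU))$ min-cost flows, hence in almost-linear time for polynomially bounded $U$.

The decoding rule is geometric. A contract stores a line, and an impression stores a point. A slack edge is full if the line passes above the point and empty if it passes below. We choose the slopes so that the remaining incidences are sparse enough to be listed.

A second construction (Theorem 11) is exact for all real inputs, including the unrounded proportional targets of [3]. It is a push-relabel algorithm whose final state is the representation. A label consists of one amount of flow and $4\log n+O(1)$ bits.

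These sizes are optimal in the worst case, even if a deterministic query may probe the input (Theorem 13). A constant number of probes forces $\Omega(n\log n)$ stored bits. The total size of the contract labels of Theorem 11 is optimal up to a factor $1+o(1)$ on a family of inputs with superpolynomial $U$.

Finally, we extend exact reconstruction on edges to continuous convex penalties, given an oracle for one-variable minimization (Theorem 14). We also extend it to integer min-cost flows in directed graphs without parallel arcs (Theorem 15).

**Related work.** The first line of related work concerns compact allocation plans. For strictly convex objectives, Vee, Vassilvitskii, and Shanmugasundaram [22] recover the fractional optimum from real dual variables on the contracts; see also SHALE [4]. We take from them the idea of recomputing the dual of an impression when it is served. Devanur and Hayes [10] use dual prices, and Agrawal, Mirrokni, and Zadimoghaddam [1] use proportional weights, to obtain near-optimal allocations.

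The second line concerns implicit descriptions of flows. Van den Brand, Song, and Weng [8] store a min-cost flow in $\tilde O(n^{1.5}\log(U/\epsilon))$ space and answer edge queries within additive error $\epsilon$ in $\tilde O(\sqrt n\log(U/\epsilon))$ time. They build their structure in a streaming model, which we do not consider.

The closest result is that of Trabelsi [21], who certifies the exact *value* of a maximum flow by $O(\log(nU))$ bits per node. His labels decode to a fractional pseudoflow that may violate conservation by $1/(8n)$ at each node. With the same asymptotic label length, Theorem 15 gives an exact integral flow, and it allows costs. It is classical that a spanning tree determines an exact optimal flow under generic costs [2], and Lee [16] uses tree descriptions in cut-query certificates. However, the usual generic costs, distinct powers of two, lead to potentials with $\Theta(m)$ bits.

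The third line supplies our techniques. Tie-breaking by small random weights is due to Mulmuley, Vazirani, and Vazirani [17], and for integer vectors to Klivans and Spielman [15]. Fenner, Gurjar, and Thierauf [11] introduced the idea of removing short cycles from an optimal face and then using its girth. Our tie-breaking lemma is deterministic, but it calls an optimization oracle adaptively. Its repeated quadratic perturbation resembles the variational principle of Borwein and Preiss [6].

Our second construction combines push-relabel [13] with the cyclic pointers of rotor walks [19]. It was suggested by Kavitha's multi-level Gale–Shapley algorithm [14], and it uses dynamic trees as Dean and Munshi [9] do for stable allocations.

## 2. PRELIMINARIES

Impression $i\in I$ has supply $s_i>0$. Contract $c\in C$ has demand $d^c\ge0$, weight $w^c\ge 0$, and bucket $\mathrm{imp}(c)\subseteq I$. Let $E=\{(c,i): i\in \mathrm{imp}(c)\}$, and let $\mathrm{con}(i)$ be the set of neighbors of $i$. We assume that no node is isolated. Each edge has a *target* $\delta_i^c\in[0,s_i]$. The targets in [3] are the proportional ones,
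$$\delta_i^c=d^c s_i\Big/\sum_{i'\in \mathrm{imp}(c)}s_{i'},$$
but our algorithms allow any. The $L_1$ problem is
$$\min \sum_{(c,i)\in E} w^c|y_i^c-\delta_i^c|\quad\text{subject to}\quad \sum_i y_i^c=d^c,\quad \sum_c y_i^c\le s_i,\quad y\ge0. \tag{1}$$
Throughout, we assume that (1) is feasible.

**Definition 1 (Integral input).** *An input is* integral *with bound $U\ge2$ if all supplies, demands, weights, and targets are integers at most $U$.*

Except in Section 5, we add a dummy contract with bucket $I$, weight and targets zero, and demand $\sum_i s_i-\sum_c d^c$. All supply constraints then become equalities. Write $k=|C|\ge2$, $n=|C|+|I|$, and $m=|E|$. Number the contracts $1,\dots,k$ and the impressions $1,\dots,|I|$.

A representation gives each node a *label*. It supports two queries about one fixed allocation $y$.

* An *edge query* receives $c$, $i$, $s_i$, $\delta_i^c$, and the labels of $c$ and $i$. It returns $y_i^c$.
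* An *impression query* receives $i$, $s_i$, and the index, target, and label of each $c\in\mathrm{con}(i)$. It returns $y_i^c$ for all these $c$. It receives no label of $i$.

For integral inputs, we count operations on words of $\Theta(\log(nU))$ bits. For real inputs, we also count an addition, subtraction, or comparison of reals as one operation. Logarithms are binary.

We use standard flow theory [2] and the following theorem of van den Brand et al. [7, Theorem 1.1]: an exact min-cost flow on $m$ arcs with polynomially bounded integer data can be computed deterministically in $m^{1+o(1)}$ time. The flow can be taken to be integral.

Optimal integer duals cost one more min-cost flow. Add a root with zero-cost arcs to all nodes of the optimal residual graph, give every arc capacity $n$, and send one unit from the root to each node. An optimal solution uses only arcs on shortest paths, so a search of its support gives the distances from the root. These are optimal duals, and they are bounded by $n$ times the largest absolute cost.

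## 3. THE $L_1$ PENALTY FUNCTION

We begin with the reduction to slack edges from [3], arranged so that only the order of the dual variables matters.

Split the range $[0,s_i]$ of an edge $(c,i)$ into two *segments*. The first has length $\delta_i^c$ and unit cost $-w^c$. The second has length $s_i-\delta_i^c$ and unit cost $w^c$. With one arc per segment, (1) is a min-cost flow problem, up to an additive constant. Let $y^*$ be an optimal allocation and let $Y^c,Z'_i$ be optimal duals. Thus $y^*_{(c,i)}$ minimizes $w^c|y-\delta_i^c|-(Y^c-Z'_i)y$ over $[0,s_i]$.

Give the first segment the *bid* $Y^c+w^c$ and the second the bid $Y^c-w^c$. Let $Z_i$ be the largest bid at $i$ such that the segments at $i$ with bid at least $Z_i$ have total length at least $s_i$. For $e=(c,i)$, let $\mathsf{lo}_e$ be the total length of the segments of $e$ with bid greater than $Z_i$. Let $\mathsf{hi}_e$ be the total length of those with bid at least $Z_i$.

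**Lemma 2.** *We have $\mathsf{lo}\le y^*\le\mathsf{hi}$, and every feasible $y$ with $\mathsf{lo}\le y\le\mathsf{hi}$ is optimal.*

*Proof.* Let $G_e(y)=w^c|y-\delta_i^c|-(Y^c-Z_i)y$. Its slope on a segment is $Z_i$ minus the bid. Hence its set of minimizers on $[0,s_i]$ is $[\mathsf{lo}_e,\mathsf{hi}_e]$.

Fix $i$, and consider the nonnegative vectors on the edges at $i$ with sum $s_i$. On these vectors, replacing $Z'_i$ by $Z_i$ changes the objective by a constant. So the restriction of $y^*$ minimizes $\sum_{e\ni i}G_e$ among them. The choice of $Z_i$ gives $\sum_{e\ni i}\mathsf{lo}_e\le s_i\le\sum_{e\ni i}\mathsf{hi}_e$. Thus one of these vectors minimizes every $G_e$ separately, and therefore $y^*$ does too.

Finally, on feasible allocations, $\sum_eG_e(y_e)$ differs from the penalty by a constant. $\square$

The definitions of $Z_i$, $\mathsf{lo}$, and $\mathsf{hi}$ only compare bids. We may therefore replace the $2k$ bids by their ranks, with equal ranks for equal bids. Each contract stores its two ranks, and each impression stores the rank of $Z_i$. These ranks and the data of an edge give $\mathsf{lo}_e$ and $\mathsf{hi}_e$ in constant time.

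Put
$$u_e=\mathsf{hi}_e-\mathsf{lo}_e,\qquad b_c=d^c-\sum_{e\ni c}\mathsf{lo}_e,\qquad b_i=s_i-\sum_{e\ni i}\mathsf{lo}_e .$$
An edge is *slack* if $u_e>0$. A *filling* is a vector $f$ on the slack edges with
$$0\le f_e\le u_e\ \text{ for all } e,\qquad \sum_{e\ni v}f_e=b_v\ \text{ for all } v. \tag{2}$$
By Lemma 2, a filling exists, and $\mathsf{lo}+f$ is an optimal allocation for every filling $f$.

## 4. RECONSTRUCTION FOR $L_1$

It remains to find a filling with a short description. The lemmas of this section hold for every feasible system (2) on a simple bipartite graph. The *residual arcs* of an edge $e=(c,i)$ are $c\to i$ if $f_e<u_e$, and $i\to c$ if $f_e>0$.

**Definition 3 (Threshold form).** *A* threshold form *of a filling $f$ consists of a key $\mathsf{key}_c(i)$ for each slack edge, a threshold $\theta_i$ for each impression, and a set of* listed *edges. Keys and thresholds lie in a totally ordered set. For each $i$, the unlisted slack edges $e=(c,i)$ satisfy the following.*

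1. *If $\mathsf{key}_c(i)>\theta_i$, then $f_e=u_e$.*
2. *If $\mathsf{key}_c(i)<\theta_i$, then $f_e=0$.*
3. *At most one of them has $\mathsf{key}_c(i)=\theta_i$.*

We want each contract to have a simple key function and only a constant number of listed edges.

### 4.1 Computing the representation

In this subsection $u$ and $b$ are integral and $u_e\le U$. We first show how to break ties with small integers. It is essential that the exponent of $V$ in the next lemma does not depend on the dimension.

**Lemma 4.** *Let $g\ge2$ and $V\ge1$ be integers. Let $P\subseteq\{0,\dots,V\}^g$ be a nonempty set, given by an oracle that returns a maximizer over $P$ of any integer linear function. With $O(g^4\log(2V))$ oracle calls, one can deterministically find $\rho\in\mathbb Z^g$ that has a unique maximizer over $P$. The entries of $\rho$ and of all queries have absolute value at most $g^{11}V^6$.*

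*Proof.* Call a pair $(r,z)\in\mathbb Q^g\times P$ *$D$-sharp* if
$$r\cdot(x-z)+\|x-z\|_\infty\le D\qquad\text{for all }x\in P. \tag{3}$$
We can verify (3), or find a violating $x$, by maximizing the $2g$ functions $(r\pm \mathbf e_j)\cdot x$, where $\mathbf e_j$ is the $j$th unit vector. If $D<1$, then (3) makes $z$ the unique maximizer of $r$.

Let $J\ge0$ be the least integer with $g^J\ge V$. For any $z\in P$, the pair $(0,z)$ is $g^J$-sharp. We perform $J+1$ phases, each of which divides $D$ by $g$.

A phase starts from a $D$-sharp pair $(r_0,z_0)$. Put $D'=D/g$ and $K=8g^2$, and define
$$r(z)=Kr_0+\frac{z-z_0}{D'},\qquad \Phi(z)=Kr_0\cdot(z-z_0)+\frac{\|z-z_0\|_2^2}{2D'}.$$
Start with $z=z_0$. While $(r(z),z)$ is not $D'$-sharp, replace $z$ by a violating point $x$. The final pair $(r(z),z)$ is the output of the phase.

*Each move increases $\Phi$.* With $t=\|x-z\|_\infty$, the violation gives
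$$\Phi(x)-\Phi(z)=r(z)\cdot(x-z)+\frac{\|x-z\|_2^2}{2D'}>D'-t+\frac{t^2}{2D'}\ge\frac{D'}2 .$$
Since $\Phi(z_0)=0$, we have $\Phi(z)\ge0$ throughout.

*The iterates satisfy $\|z-z_0\|_\infty\le2D$.* Assume this for $z$, and let $x\in P$ have $t_0=\|x-z_0\|_\infty>2D$. We have $r(z)\cdot(z-z_0)\ge\Phi(z)\ge0$. Together with the sharpness of $(r_0,z_0)$, this gives
$$r(z)\cdot(x-z)\le r(z)\cdot(x-z_0)\le K(D-t_0)+g\,\frac{2D}{D'}\,t_0\le-2g^2t_0 .$$
Also $\|x-z\|_\infty\le t_0+2D<2t_0$. So $x$ is not a violating point, and the claim follows by induction.

Consequently $\Phi(z)\le KD+2gD^2/D'=10g^3D'$. A phase thus has at most $20g^3$ moves and makes $O(g^4)$ oracle calls.

It remains to bound the numbers. We have $\|r(z)\|_\infty\le K\|r_0\|_\infty+2g$, so by induction $\|r(z)\|_\infty\le K^h-1$ in phase $h$. Every $D'$ lies in $\{g^{J-1},\dots,g^{-1}\}$, so multiplication by $g^J$ makes all queries and the final vector integral. As $K\le g^5$ and $g^J\le gV$, the resulting entries are at most $g^JK^{J+1}\le g^{11}V^6$ in absolute value. $\square$

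We apply the lemma to a projection of the fillings to logarithmic dimension. Fix a prime $p$ with $n<p\le2n$, and let $g=2\lceil\log k\rceil$. Define a linear map $M$ by
$$M_j(f)=\sum_{e=(c,i)}(c^j\bmod p)\cdot i\cdot f_e,\qquad j=1,\dots,g.$$
Let $P$ be the image of the integral fillings. Its coordinates lie between $0$ and $V=2n^4U$, and an oracle call is one min-cost flow. Take $\rho$ from Lemma 4 and set
$$a_c=\sum_{j=1}^g\rho_j\,(c^j\bmod p).$$
Then $\rho\cdot M(f)=\sum_{e=(c,i)} a_c\,i\,f_e$ and $|a_c|\le(nU)^{O(1)}$. Call a filling *best* if it maximizes this function. The polytope (2) has integral vertices, so all best fillings, including fractional ones, have the same image under $M$.

Compute an integral best filling $f$ and integer optimal duals $\alpha_c,\beta_i$ of magnitude $(nU)^{O(1)}$. The edge $e=(c,i)$ has *gain* $a_ci-\alpha_c-\beta_i$. Positive gain implies $f_e=u_e$, and negative gain implies $f_e=0$.

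Consider the directed graph formed by the residual arcs of the edges with zero gain. Number its strongly connected components so that arcs between components go from lower to higher numbers. Let $\tau(v)\in\{1,\dots,n\}$ be the number of the component of $v$. Let $H$ be the undirected graph of the zero-gain edges whose endpoints lie in the same component.

**Lemma 5.** *Every cycle of $H$ contains more than $g$ contracts.*

*Proof.* We first show that each $e\in H$ is strictly between its bounds in some best filling. Suppose $f_e\in\{0,u_e\}$. Then $e$ has a single residual arc, and this arc lies on a simple directed cycle of zero-gain residual arcs. The cycle has more than two arcs, so it uses distinct edges. Pushing half a unit around it gives the required best filling. By averaging, some best filling $\bar f$ is strictly between its bounds on all of $H$.

Now take a cycle of $H$ with $t\le g$ contracts, and let $\chi$ be alternately $+1$ and $-1$ on its edges. For small $\eta>0$, the vector $\bar f+\eta\chi$ is also a best filling. Hence $M(\chi)=0$. Let $i_c$ and $i'_c$ be the neighbors of a contract $c$ of the cycle along its positive and negative edge. Then
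$$\sum_c c^j\,(i_c-i'_c)\equiv0\pmod p,\qquad j=1,\dots,t.$$
The contracts are distinct and nonzero modulo $p$, so this Vandermonde system is nonsingular. It forces $i_c\equiv i'_c\pmod p$, although $0<|i_c-i'_c|<p$. $\square$

**Lemma 6.** *The filling $f$ has a threshold form with at most two listed edges per contract, in which*
$$\mathsf{key}_c(i)=n(a_ci-\alpha_c)+\tau(c),\qquad\theta_i=n\beta_i+\tau(i). \tag{4}$$
*Given $f$ and the duals, this form can be found in $O(n+m)$ time.*

*Proof.* The difference $\mathsf{key}_c(i)-\theta_i$ is $n$ times the gain, plus $\tau(c)-\tau(i)$. If the gain is nonzero, the difference has the same sign as the gain. If the gain is zero and $\tau(c)>\tau(i)$, then $c\to i$ is not residual, so $f_e=u_e$. If the gain is zero and $\tau(c)<\tau(i)$, then $i\to c$ is not residual, so $f_e=0$. This proves conditions 1 and 2 of Definition 3. It also shows that the key equals the threshold exactly on $H$.

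To choose the listed edges, we remove the contracts from $H$ one at a time. Call a remaining edge *shared* if its impression has another remaining edge. We claim that some remaining contract always has at most two shared edges.

Suppose not. Then the shared edges form a graph in which contracts have degree at least three and impressions have degree at least two. From a fixed contract there are at least $3\cdot2^{g/2-1}>k$ non-backtracking walks of length $g$. Two of them end at the same contract. Their union contains a cycle with at most $2g$ edges, contrary to Lemma 5.

At each step, remove such a contract and list its shared edges. An edge of $H$ stays unlisted only if it is the last remaining edge at its impression, so condition 3 holds. With degree counters and a queue, the process takes linear time. $\square$

### 4.2 Reconstruction using the representation

The two algorithms below summarize the construction and its use.

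**Algorithm 1** Preprocessing.

1. Solve (1), rank the bids, and form the system (2).
2. Compute the slopes $a_c$ by Lemma 4, and then $f$ and its threshold form by Lemma 6.
3. Label each contract with its two ranks, its key function, and its listed edges with their values $f_e$.
4. Label each impression $i$ with the rank of $Z_i$, the threshold $\theta_i$, and the value $f_e$ of its unlisted slack edge with key $\theta_i$, if there is one.

**Algorithm 2** Reconstruction of $e=(c,i)$.

1. Compute $\mathsf{lo}_e$ and $\mathsf{hi}_e$ from the ranks. If they are equal, return this value.
2. If $c$ lists $e$, return $\mathsf{lo}_e$ plus the listed value.
3. If $\mathsf{key}_c(i)>\theta_i$, return $\mathsf{hi}_e$. If $\mathsf{key}_c(i)<\theta_i$, return $\mathsf{lo}_e$.
4. Otherwise, return $\mathsf{lo}_e$ plus the value stored at $i$.

**Theorem 7 (Main theorem).** *Every feasible integral input with bound $U$ has an integral optimal solution to (1), and labels of $O(\log(nU))$ bits for it, with the following properties.*

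1. *An edge query is answered exactly in $O(1)$ time.*
2. *An impression query is answered exactly in $O(|\mathrm{con}(i)|)$ time, from the contract labels alone.*
3. *The labels are computed deterministically by $O(\log^4n\log(nU))$ min-cost flows, with $O(m\log n)$ further operations per flow. Each flow problem has $O(m)$ arcs and integer data of magnitude $(nU)^{O(1)}$. For $U=n^{O(1)}$, the total time is $m^{1+o(1)}$.*

*Proof.* The allocation $\mathsf{lo}+f$ is integral, and it is optimal by Lemma 2. By (4), a key function is given by a slope and an intercept. So each label holds a constant number of integers of magnitude $(nU)^{O(1)}$. Algorithm 2 is correct by Definition 3, which gives property 1. Property 3 follows from Lemmas 4 and 6 and from [7].

For property 2, first recompute the rank of $Z_i$ from its definition. This gives $\mathsf{lo}_e$ and $u_e$ on all edges at $i$, and hence $b_i$. Give the listed edges their stored values. Distribute the rest of $b_i$ greedily over the unlisted slack edges in decreasing order of key, filling each before starting the next.

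By Definition 3, in this order $f$ consists of full edges, then at most one other edge, then empty edges. So the greedy rule reproduces $f$. Both $Z_i$ and the stopping point of the greedy rule are weighted quantiles. They are found in linear time by repeated median selection [5]. $\square$

**Remark.** Suppose that all data are at most $U$, but only the supplies and demands are integers. Rounding targets and weights to the nearest multiples of $1/Q$, for a positive integer $Q$, changes each term of (1) by at most $U/Q$. After rescaling, Theorem 7 gives an exactly feasible allocation, in multiples of $1/Q$, with labels of $O(\log(nUQ))$ bits. Its penalty is within $2mU/Q$ of the optimum. The next construction needs no rounding.

### 4.3 Real inputs and shorter labels

We now allow real $u$ and $b$ in (2). Edges and neighbors refer to the slack graph. Each node $v$ has a *level* $\ell_v$ and a *pointer* $\pi_v$, both initially $0$. To *advance* $v$, set $\pi_v$ to the smallest neighbor whose number exceeds $\pi_v$. If there is none, increase $\ell_v$ by one and set $\pi_v$ to the smallest neighbor.

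In contrast to [3], the height of a node depends on the edge. For $e=\{v,v'\}$, define
$$\mathsf{height}(v,e)=\ell_v+[v'\le\pi_v]+\tfrac12[v\in I],$$
where brackets denote indicators. Advancing $v$ raises its height by one on its new pointer edge and changes no other height. The heights of the two ends of an edge differ by an odd multiple of $\frac12$. A residual arc $v\to v'$ is *admissible* if $\pi_v=v'$ and $v$ is the higher end of the edge.

The algorithm maintains $0\le f\le u$. The excess of a contract is $b_c-\sum_{e\ni c}f_e$, and that of an impression is $\sum_{e\ni i}f_e-b_i$. The excesses sum to zero. The algorithm also maintains a forest of admissible arcs, directed toward the roots.

**Algorithm 3** Computing levels and pointers.

Start with $f=0$ and a forest without arcs. While some node $x$ has positive excess, let $v$ be the root of its tree and perform the first applicable step.

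1. If $v$ has negative excess, push flow along the tree path from $x$ to $v$ until an arc is saturated or one of the two excesses is zero.
2. If no admissible arc leaves $v$, advance $v$.
3. If the admissible arc $v\to v'$ leads to another tree, add it to the forest.
4. Otherwise, push flow around the cycle formed by $v\to v'$ and the tree path from $v'$ to $v$, until an arc is saturated.

After each step, delete the forest arcs that are no longer admissible.

An edge is never admissible in both directions, so the cycle in step 4 uses distinct edges.

**Lemma 8.** *Throughout Algorithm 3, the following hold.*

*(a) If $v\to v'$ is residual and $v$ is the higher end, then $\pi_v=v'$ and the two heights differ by $\frac12$.*

*(b) Every level is at most $k+1$.*

*Proof.* (a) Initially, impressions are the higher ends and no residual arc leaves them. A push creates residual arcs only from lower ends.

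Suppose $v$ is advanced. It had no admissible arc, so by (a) it had no outgoing residual arc on an edge where it was higher. Thus moving its pointer preserves (a) on those edges. Consider its new pointer edge $\{v,v'\}$, in the case that $v'$ was higher. If the difference was $\frac12$, then $v$ is now higher by $\frac12$ and points to $v'$. If it was at least $\frac32$, then $v'$ is still higher, and $v'\to v$ is not residual by (a). No other edge is affected.

(b) For every residual arc $v\to v'$ on an edge $e$, we have
$$\ell_v+\tfrac12[v\in I]<\mathsf{height}(v',e)\le\ell_{v'}+1+\tfrac12[v'\in I].$$
The first inequality is clear if $v$ is the lower end. If $v$ is the higher end, then by (a) its left side equals $\mathsf{height}(v',e)-\frac12$. So the level drops by at most one along a residual arc leaving a contract. It does not drop along a residual arc leaving an impression.

Excesses only move toward zero, and a node with negative excess is never advanced. Such a node therefore has level $0$. Every node with positive excess has a simple residual path to such a node, as one sees by decomposing the difference between a filling and $f$. Its level is thus at most $k$.

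The same bound holds for the root $v$ just before step 2. If $v\ne x$, imagine pushing a tiny amount from $x$ to $v$. This preserves (a), all levels, and the set of nodes with negative excess, and it gives $v$ positive excess. Since an advance raises the level by at most one, (b) follows. $\square$

**Lemma 9.** *Algorithm 3 finds a filling in $O(km\log n)$ operations. The filling is integral if $u$ and $b$ are.*

*Proof.* By Lemma 8(b), a node $v$ is advanced at most $(k+2)\deg(v)$ times. So there are $O(km)$ advances.

Once the pointer arc $v\to v'$ is inadmissible, it stays so until $v$ is advanced again. Indeed, if $v$ is the lower end, it remains lower. If the arc is saturated, it can become residual only by a push from $v'$, and then $v$ is the lower end. Hence each advance accounts for at most one insertion into the forest, one deletion, and one saturation.

A push that saturates no arc makes an excess zero permanently. There are at most $n$ such pushes, so there are $O(km)$ steps in all.

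Dynamic trees [20] support linking, cutting, finding a root, and finding the minimum or adding a constant on a path to the root. Each operation takes $O(\log n)$ amortized time, which gives the bound. At termination all excesses are zero. With integral data, every push is integral. $\square$

**Lemma 10.** *The resulting filling has a threshold form in which each contract lists only its pointer edge, if any, and*
$$\mathsf{key}_c(i)=(\ell_c+[i\le\pi_c],\ c),\qquad\theta_i=(\ell_i+1,\ \pi_i),$$
*where pairs are ordered lexicographically.*

*Proof.* Let $e=(c,i)$ be unlisted, so that $\pi_c\ne i$. The end $c$ is higher exactly when $\mathsf{height}(c,e)\ge\ell_i+1+[c\le\pi_i]$, that is, when $\mathsf{key}_c(i)>\theta_i$. In this case Lemma 8(a) gives $f_e=u_e$.

If $i$ is higher and $f_e>0$, then Lemma 8(a) gives $\pi_i=c$ and $\mathsf{height}(c,e)=\ell_i+1$. Thus $\mathsf{key}_c(i)=\theta_i$, which proves condition 2. Condition 3 holds because the keys at $i$ are distinct. $\square$

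**Theorem 11.** *Every feasible real input has an optimal solution to (1) whose labels consist of one number in $[0,\max_i s_i]$ and $4\log n+O(1)$ further bits. Edge queries take $O(1)$ operations and impression queries take $O(|\mathrm{con}(i)|)$ operations. The labels are computed deterministically by one min-cost flow with its duals and $O(km\log n)$ further operations. If the supplies, demands, and targets are integers, then so are the allocation and the stored numbers.*

*Proof.* Replace step 2 of Algorithm 1 by Lemmas 9 and 10. A contract stores two ranks, a level, a pointer, and the value on its pointer edge. An impression stores a rank, a level, a pointer, and one value. The queries are answered as in Theorem 7. $\square$

With Orlin's strongly polynomial min-cost flow algorithm [18], the whole preprocessing is strongly polynomial.

## 5. LOWER BOUNDS

We use the systematic model of data structures [12], which gives a query more power than our algorithms need. A *scheme* stores $B$ bits about the input. A deterministic query reads these bits for free and makes at most $t$ adaptive probes to the input. The answers on all edges must form an optimal allocation.

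A probe may ask for a supply, demand, weight, or target, or for the total supply of a bucket. It may also ask for the length or a specified entry of a sorted list $\mathrm{imp}(c)$ or $\mathrm{con}(i)$, or whether a pair is an edge. On integral inputs, a probe has at most $A=nU+2$ possible answers, including "undefined".

All inputs in this section use the proportional targets of [3], rounded down. There is no dummy contract. The proofs rest on an encoding argument.

**Lemma 12.** *Consider inputs indexed by the matrices $X\in\{1,\dots,R\}^{q\times L}$, and let $\sigma$ be the sum of the entries of $X$. Suppose that each probe has a fixed column such that its answer depends only on that column and $\sigma$. Suppose also that the answers to $q$ fixed edge queries determine the row sums of $X$. Then*
$$B\ge q\log R-\frac{qt}{L}\log A-\log(qRL^2).$$

*Proof.* Run the $q$ queries on $X$. Some column $j$ receives at most $qt/L$ probes. Record $j$, $\sigma$, the other columns, the $B$ stored bits, and the answers to the probes of column $j$ in order, padded to length $\lfloor qt/L\rfloor$.

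This record lets us simulate the queries. We obtain the row sums and hence column $j$. So the record determines $X$, and
$$R^{qL}\le L\cdot qLR\cdot R^{q(L-1)}\cdot2^B\cdot A^{qt/L}.\qquad\square$$

**Theorem 13.** *(a) Fix $t$ and $\gamma>0$, and let $N^\gamma\le\kappa\le N$. Any scheme with $t$ probes for the integral inputs with $|C|\le\kappa$, $|I|=N$, and $U=N^2$ has $B=\Omega(N\log N)$ as $N\to\infty$.*

*(b) Let $U\ge\kappa^4$. Consider the integral inputs with bound $U$ in which $|C|=\kappa$, $|I|\le\kappa^3$, and every impression lies in at most two buckets. Any scheme for them with $t\le\kappa$ probes has $B\ge(1-o(1))\,\kappa\log(U/\kappa^3)$ as $\kappa\to\infty$.*

*Proof.* (a) Let $L\ge2$ be a constant to be chosen. Put $R=\lfloor(\kappa-1)/L\rfloor$ and $q=N-R\ge N/2$. Extend $X$ by the $R$ constant rows $(x,\dots,x)$, for $1\le x\le R$. Each of the $N$ rows is an impression with supply $LR+1$.

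For each column $j$ and value $x$, create a contract $(j,x)$ of weight $2$. Its bucket consists of the rows with entry $x$ in column $j$. Its demand is $x$ times the size of the bucket, so its targets equal $x$. Order these contracts lexicographically. A last contract $c_*$ has weight $1$ and bucket $I$, and it demands all remaining supply. All numbers are at most $N^2$, and each probe depends on $\sigma$ and at most one fixed column.

Consider the allocation that gives every contract $(j,x)$ its targets and gives $c_*$ the rest. Any other feasible allocation differs from it on the contracts $(j,x)$ by some $\Delta>0$ in $L_1$ norm. This adds $2\Delta$ to the penalty and saves at most $\Delta$ on $c_*$. So the optimum is unique, and $y_i^{c_*}=LR+1-\sum_jX_{ij}$.

Lemma 12 applies with $\log A=O(\log N)$ and, for large $N$, with $\log R\ge\frac\gamma2\log N$. A sufficiently large constant $L$ gives the bound.

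(b) Put $q=\kappa-2$, $L=\lceil\kappa\log\kappa\rceil$, and $R=\lfloor U/(qL)\rfloor-1$. The contracts are $c_1,\dots,c_q,c_0,c_*$, all of weight $1$. For each row $a$, create the following impressions:

* for each $j$, one with supply $X_{aj}$, in the bucket of $c_a$ only;
* for each $j$, one with supply $R+1-X_{aj}$, in the buckets of $c_a$ and $c_0$;
* one impression $i_a$ with supply $LR$, in the buckets of $c_a$ and $c_*$.

The demand of $c_a$ is $LR+1$, that of $c_0$ is $qL(R+1)-\sigma$, and that of $c_*$ is $\sigma-q$. All numbers are at most $U$. The total supply of the bucket of $c_a$ does not depend on $X$. So each probe depends on $\sigma$ and at most one fixed column.

Total demand equals total supply, and $c_0$ needs its whole bucket. Hence the feasible allocation is unique, and it gives $c_a$ exactly $LR+1-\sum_jX_{aj}$ units of $i_a$.

For large $\kappa$ we have $|I|=q(2L+1)\le\kappa^3$, $R\ge U/\kappa^3$, and $\log A\le2\log U$. Lemma 12 gives
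$$B\ge(\kappa-2)\log(U/\kappa^3)-O(\kappa\log U/\log\kappa).$$
The claim follows because $\log(U/\kappa^3)\ge\frac14\log U$. $\square$

Part (a) shows that the space in Theorem 7 is optimal up to a constant factor for constant-time edge queries. This holds even when there are polynomially fewer contracts than impressions.

On the inputs of part (b), an impression query makes $O(1)$ probes, and the contract labels of Theorem 11 take $(\kappa+1)(\log U+O(\log\kappa))$ bits. This is optimal up to a constant factor. It is optimal up to a factor $1+o(1)$ when $\log U/\log\kappa\to\infty$.

## 6. CONVEX PENALTY FUNCTIONS AND GENERAL NETWORKS

Now let each edge $e=(c,i)$ have a continuous convex penalty $F_e:[0,s_i]\to\mathbb R$, with $F_e=0$ for the dummy contract. The goal is to minimize $\sum_eF_e(y_e)$ under the constraints of (1). We assume neither strict convexity nor finite derivatives at the endpoints.

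For $\lambda\in\mathbb R$, let $J_e(\lambda)$ be the interval of minimizers of $F_e(y)-\lambda y$ on $[0,s_i]$. An edge query may call an oracle for its endpoints.

**Theorem 14.** *For every feasible input with such penalties, some optimal allocation has labels consisting of two real numbers and $O(\log n)$ bits. An edge query takes $O(1)$ operations and at most one oracle call. Given any optimal allocation and the one-sided derivatives of the penalties at it, the labels are computed in $O(km\log n)$ operations. The represented allocation is integral if supplies and demands are integers and each $F_e$ is linear between consecutive integers.*

*Proof.* Let $y^*$ be optimal. If $y_e^*<s_i$, create an arc $c\to i$ whose length is the right derivative of $F_e$ at $y^*_e$. If $y^*_e>0$, create an arc $i\to c$ whose length is minus the left derivative. All lengths lie in $[-\infty,\infty)$.

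No simple directed cycle has negative length. For a cycle of two arcs this follows from convexity, and for a longer cycle it follows from optimality. In particular, arcs inside a strongly connected component have finite length. So there are potentials $\phi$ such that $\phi_{v'}-\phi_v$ is at most the length of each such arc $v\to v'$. Since simple paths have at most $2k$ arcs, the Bellman–Ford algorithm finds $\phi$ in $O(km)$ operations.

For an edge inside a component, these inequalities say that $y_e^*\in J_e(\phi_i-\phi_c)$. Let $[\mathsf{lo}_e,\mathsf{hi}_e]$ be this interval. For an edge between components, $y^*_e$ is $0$ or $s_i$, and a topological numbering of the components tells which. Set $\mathsf{lo}_e=\mathsf{hi}_e=y^*_e$ in that case.

Every feasible $y$ with $\mathsf{lo}\le y\le\mathsf{hi}$ satisfies
$$\sum_e\big(F_e(y_e)-F_e(y^*_e)\big)=\sum_{e=(c,i)}(\phi_i-\phi_c)(y_e-y^*_e)=0,$$
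because $y$ and $y^*$ have the same total at every node.

Apply Lemmas 9 and 10 to the resulting system (2). In place of ranks, each node stores its potential and its component number. Under the last hypothesis of the theorem, $\mathsf{lo}$ and $\mathsf{hi}$ are integral, and so is the filling. $\square$

The last statement covers the problem of finding the best *integral* allocation under any such penalties, with unrounded targets. One interpolates each $F_e$ linearly between the integers.

The bipartite structure is not essential either.

**Theorem 15.** *Consider a feasible min-cost flow problem on a directed graph with $n$ nodes and $m$ arcs, without loops, parallel arcs, or isolated nodes. Let its capacities, costs, and demands be integers of absolute value at most $U$. Some integral optimal flow has node labels of $O(\log(nU))$ bits such that the flow on an arc is computed in $O(1)$ time from its capacity, its cost, and the labels of its endpoints. For $U=n^{O(1)}$, the labels are computed deterministically in $m^{1+o(1)}$ time.*

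*Proof.* Compute an integral optimal flow $f^*$ and integer optimal duals, and store the duals. An arc of nonzero reduced cost is full or empty according to the sign of that cost.

Make a contract copy and an impression copy of every node. For each arc with zero reduced cost and positive capacity, join the contract copy of its tail to the impression copy of its head, with the same capacity. Let $b$ be the node totals of $f^*$ on these edges.

Replacing $f^*$ on these edges by any filling preserves conservation and complementary slackness, and so preserves optimality. Apply Section 4.1 to this system. Give each node its index and the labels of both copies, and decode as in Algorithm 2. $\square$

## 7. CONCLUSIONS

Linear storage and constant-time reconstruction require no loss in feasibility or balance, and no spare supply. For polynomially bounded integral inputs, the allocation can be integral and the preprocessing can be deterministic and almost linear. The space is optimal up to a constant factor in the worst case.

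Our results assume that the supplies are known, and we have not evaluated the algorithms experimentally. It would be useful to know how the two threshold rules behave under forecast errors. It also remains open whether the shorter labels of Theorem 11 can be computed in almost-linear time.

## 8. REFERENCES

[1] S. Agrawal, V. Mirrokni, and M. Zadimoghaddam. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *Proc. ICML*, 2018.

[2] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

[3] S. Alaei, R. Kumar, A. Malekian, and E. Vee. Balanced allocation with succinct representation. In *Proc. KDD*, 2010.

[4] V. Bharadwaj, P. Chen, W. Ma, C. Nagarajan, J. Tomlin, S. Vassilvitskii, E. Vee, and J. Yang. SHALE: An efficient algorithm for allocation of guaranteed display advertising. In *Proc. KDD*, 2012.

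[5] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7, 1973.

[6] J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.*, 303, 1987.

[7] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proc. FOCS*, 2023. arXiv:2309.16629.

[8] J. van den Brand, Z. Song, and A. Weng. Computing flows in subquadratic space. In *Proc. ICALP*, 2026. arXiv:2605.09547.

[9] B. C. Dean and S. Munshi. Faster algorithms for stable allocation problems. *Algorithmica*, 58, 2010.

[10] N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *Proc. EC*, 2009.

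[11] S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *Proc. STOC*, 2016.

[12] A. Gál and P. B. Miltersen. The cell probe complexity of succinct data structures. *Theor. Comput. Sci.*, 379:405–417, 2007.

[13] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *J. ACM*, 35(4):921–940, 1988.

[14] T. Kavitha. A size-popularity tradeoff in the stable marriage problem. *SIAM J. Comput.*, 43, 2014.

[15] A. R. Klivans and D. A. Spielman. Randomness efficient identity testing of multivariate polynomials. In *Proc. STOC*, 2001.

[16] T. Lee. Finding and certifying weighted minimum cuts with cut queries. arXiv:2611.03107, 2026.

[17] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[18] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 41, 1993.

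[19] V. B. Priezzhev, D. Dhar, A. Dhar, and S. Krishnamurthy. Eulerian walkers as a model of self-organized criticality. *Phys. Rev. Lett.*, 77, 1996.

[20] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26, 1983.

[21] O. Trabelsi. Rounded potentials certify exact maximum flow. arXiv:2611.20475, 2026.

[22] E. Vee, S. Vassilvitskii, and J. Shanmugasundaram. Optimal online assignment with forecasts. In *Proc. EC*, 2010.
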